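# Exact Worst-Case Efficiency of Semi-Local Voltage Control in Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— The distributed energy resources (DERs) of a distribution system are often grouped into areas that cannot exchange messages. Existing analyses concern particular control schemes, and leave open how much optimality must be lost to the missing links. We determine this loss for the linearized power flow model, in the worst case over loads, limits and convex costs. We allow all deterministic causal controllers that use only their own area's data and voltages, and that settle whenever the loads do. The loss is measured by the factor by which the voltage penalty must be inflated before a central dispatcher can no longer undercut the controller. For every network and partition, the best factor is exactly $1/(1-\delta^2)$, where $\delta$ is the relative error of the best block diagonal approximation of the network Laplacian. A feedback algorithm attains it. For nonnegative costs the factor also bounds the usual cost ratio, and this bound is tight for measurable controllers when DERs have general convex constraints over a long enough horizon. On radial networks of bounded degree with connected areas, we express the factor up to constants through the line reactances. Finally, the equilibrium of selfish areas can be exponentially worse than having no communication at all.

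## I. INTRODUCTION

Reactive power (VAR) from distributed energy resources (DERs) is a fast means of regulating voltage in distribution systems. With a connected communication network, distributed algorithms can drive the injections to the network-wide optimum [3], [4]. With no communication, standard local schemes converge to the minimizer of a surrogate objective instead [5], [6]. Many systems lie between these extremes.

Zhang, Shi, Zhu and Başar [1] modeled the intermediate case by partitioning the buses into *communication areas*. They let each area minimize its own cost and studied the resulting generalized Nash equilibrium (GNE); see also [2]. They closed by asking how the communication structure affects the efficiency of the GNE, with the aim of understanding the fundamental value of communication links. That value cannot be read off one scheme, since a scheme may use its links badly. It calls for the best performance over all controllers.

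Several works address parts of this question. In [7], [8], a broad class of purely local controllers is shown to admit equilibria with infeasible voltages. The gap between two equilibria of local control is studied in [9]. In [10], the suboptimality of a decentralized gradient controller is bounded under weak coupling. Stable controllers for arbitrary communication graphs are designed in [11], and flexibility margins of structured controllers are computed in [12]. To our knowledge, no earlier work determines the best efficiency that a given partition permits.

We do so for the linearized model of [1]. We consider all deterministic causal controllers that see only their own area and settle whenever the loads settle. Their worst-case cost is compared with a centralized problem whose voltage penalty is inflated by a factor $\rho$. Our contributions are as follows.

i) For every network and partition, the best factor $\rho^*$ is given exactly by a semidefinite program (Theorem 1). It is attained by a feedback algorithm that converges linearly under constant loads, with no monotonicity assumption on the data (Theorem 2). For multi-period DERs over long horizons, $\rho^*$ is also the best ordinary cost ratio of measurable controllers (Theorem 3).

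ii) For radial networks with connected areas, we estimate $\rho^*$ from the reactances, up to a factor depending only on the number of missing links at a bus (Theorem 4). On a uniform line of $N$ buses, $\rho^*=\Theta(Nr)$, where $r$ is the position of the deepest missing link. One missing link at the far end thus costs as much, in order, as having no links.

iii) On a family of radial networks with identical lines, the GNE of [1] is exponentially worse than the equilibrium without links, although $\rho^*=O(N^2)$ (Theorem 5).

Several ideas are borrowed. The efficiency measure is in the spirit of the bicriteria bound for selfish routing [15]. Redesigning a game to optimize its equilibria is known as utility design [16], [17], and feedback optimization with an approximate sensitivity is analyzed in [18]. Our lower bound reduces an arbitrary dynamic controller to a static team problem. Its last step is the known fact that linear rules are optimal for quadratic teams [13], [14], which we reprove in the form needed.

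## II. MODELING AND PROBLEM FORMULATION

This section recalls the model of [1], and then defines the controllers and their efficiency.

### A. Voltage control problem

Consider a connected network with buses $\{0,\dots,N\}$, where bus-0 is the reference and line $e$ has reactance $x_e>0$. The network need not be radial until Section V. Let $\mathbf B$ be its Laplacian with weights $1/x_e$, with the row and column of bus-0 removed. This matrix is positive definite, and we write $\mathbf X:=\mathbf B^{-1}$. The linearized power flow model is

$$\mathbf{Bv}=\mathbf q+\mathbf w. \tag{1}$$

Here $\mathbf v$ is the deviation from the desired voltage profile and $\mathbf q$ is the VAR injection. The *load* $\mathbf w\in\mathbb R^N$ collects the operating point and the desired profile. For a fixed $\gamma>0$, the network-wide problem is

$$\min_{\mathbf q\in\mathcal Q}\ J_\gamma(\mathbf q):=\frac\gamma2\|\mathbf X(\mathbf q+\mathbf w)\|^2+C(\mathbf q), \tag{2}$$

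where $C(\mathbf q)=\sum_jC_j(q_j)$ and $\mathcal Q=\prod_j\mathcal Q_j$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** *Each $\mathcal Q_j$ is a nonempty compact interval, possibly a point. Each $C_j$ is convex and continuously differentiable.*

### B. Semi-local controllers and their efficiency

The buses $1,\dots,N$ are partitioned into areas $\mathcal K_1,\dots,\mathcal K_K$. A subscript $k$ selects the rows of area-$k$. Let $\mathcal D$ be the space of $N\times N$ matrices that are block diagonal for this partition.

**Definition 1.** A *semi-local controller* is a family of deterministic maps

$$\mathbf q_k^{(t)}=\Gamma_k^{(t)}\big((C_j,\mathcal Q_j)_{j\in\mathcal K_k};\ \mathbf v_k^{(0)},\dots,\mathbf v_k^{(t-1)}\big)\in\prod_{j\in\mathcal K_k}\mathcal Q_j .$$

The network responds with $\mathbf v^{(t)}=\mathbf X(\mathbf q^{(t)}+\mathbf w^{(t)})$.

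The maps may be designed with full knowledge of $\mathbf B$, $\gamma$ and the partition. They may be discontinuous, and may use unlimited memory and a common clock. As in the algorithm of [1], an area learns about the load only through its own voltages.

**Definition 2.** For $\rho\ge1$, a controller is *$\rho$-efficient* if the following holds for all data satisfying Assumption 1 and every convergent sequence $\mathbf w^{(t)}\to\mathbf w$. The injections converge, and at the load $\mathbf w$ their limit satisfies

$$J_\gamma(\mathbf q^\infty)\le\min_{\mathbf q\in\mathcal Q}J_{\rho\gamma}(\mathbf q). \tag{3}$$

The infimum of the achievable $\rho$ is denoted by $\rho^*$.

**Remark 1.** Assumption 1 permits costs of either sign, such as linear prices, for which a ratio of objective values has no meaning. Condition (3) is unchanged by adding constants to the costs. For nonnegative costs it implies $J_\gamma(\mathbf q^\infty)\le\rho\min J_\gamma$.

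**Remark 2.** Tolerating vanishing load fluctuations is a mild robustness requirement, met by any input-to-state stable scheme. Our lower bound uses it in an essential way. Under perfectly constant loads, the injections could themselves carry messages, as in [19].

## III. THE PERFORMANCE LIMIT WITH LOCAL COMMUNICATIONS

This section identifies $\rho^*$ with a matrix approximation problem. For $\mathbf A\in\{\mathbf B,\mathbf X\}$, define

$$\delta(\mathbf A):=\min_{\mathbf M\in\mathcal D}\|\mathbf I-\mathbf{MA}\|. \tag{4}$$

Given a matrix $\mathbf U$ with rows $\mathbf u_1,\dots,\mathbf u_N$, let $\mathcal S_k$ be the span of the rows of $\mathbf{AU}$ indexed by $\mathcal K_k$.

**Lemma 1.** *We have $\delta(\mathbf B)=\delta(\mathbf X)=:\delta<1$. For either choice of $\mathbf A$,*

$$\delta^2=\max_{\mathbf U\ne\mathbf 0}\ \frac{1}{\|\mathbf U\|_F^2}\sum_k\sum_{j\in\mathcal K_k}\operatorname{dist}(\mathbf u_j,\mathcal S_k)^2. \tag{5}$$

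*Here $\mathbf U$ may have any number of columns, and $N$ columns suffice.*

**Proof.** The choice $\mathbf M=\mathbf I/\|\mathbf A\|$ gives $\delta(\mathbf A)<1$. Let $\mathbf M$ be optimal, and put $\mathbf G=\mathbf{MA}$ and $\lambda=1-\delta(\mathbf A)^2$. Then $\mathbf G$ is invertible, and every $\mathbf d$ satisfies

$$\|\mathbf{Gd}\|^2-2\mathbf d^T\mathbf{Gd}+\lambda\|\mathbf d\|^2\le0 .$$

Multiplying by $\lambda$ gives $\|\mathbf{Gd}-\lambda\mathbf d\|\le\delta(\mathbf A)\|\mathbf{Gd}\|$, that is, $\|\mathbf I-\lambda\mathbf G^{-1}\|\le\delta(\mathbf A)$. Transposing yields $\|\mathbf I-\lambda\mathbf M^{-T}\mathbf A^{-1}\|\le\delta(\mathbf A)$. Hence $\delta(\mathbf A^{-1})\le\delta(\mathbf A)$, and equality follows by symmetry.

The double sum in (5) equals

$$\min_{\mathbf M\in\mathcal D}\operatorname{tr}\big[(\mathbf I-\mathbf{MA})\boldsymbol\Sigma(\mathbf I-\mathbf{MA})^T\big],\qquad\boldsymbol\Sigma=\mathbf{UU}^T .$$

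This trace is continuous, convex in $\mathbf M$ and linear in $\boldsymbol\Sigma$. The positive semidefinite matrices of unit trace form a compact convex set. By the minimax theorem [20], we may exchange the maximum over this set with the minimum over $\mathbf M$. The result is $\min_{\mathbf M}\|\mathbf I-\mathbf{MA}\|^2$. ∎

**Theorem 1.** *[Exact performance limit] For every network and every partition,*

$$\rho^*=\frac1{1-\delta^2},$$

*and some semi-local controller is $\rho^*$-efficient.*

**Proof.** Theorem 2 below supplies a controller that attains $1/(1-\delta^2)$. Here we show that every $\rho$-efficient controller satisfies $\delta^2\le1-1/\rho$.

Fix a finite set $\Theta\subset\mathbb R$. We use linear costs $C_j(q_j)=\gamma\theta_jq_j$ and limits $\mathcal Q_j=[-R,R]$, with $R$ chosen below.

*Step 1: record each area separately.* For each $k$ and each $\boldsymbol\theta_k$ with entries in $\Theta$, extend $\boldsymbol\theta_k$ by zeros to a price vector $\boldsymbol\theta'$. Run the controller with these prices and $\mathbf w^{(t)}\equiv\mathbf 0$. Comparing with $\mathbf q=\mathbf 0$ in (3), the limit satisfies

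$$\tfrac12\|\mathbf v\|^2+\boldsymbol\theta'^T\mathbf{Bv}\le0 .$$

So $\|\mathbf v\|\le2\|\mathbf B\boldsymbol\theta'\|$, and the limits of $\mathbf v$ and $\mathbf q=\mathbf{Bv}$ are bounded independently of $R$. Record the trajectory $(\mathbf v_k^{(t)},\mathbf q_k^{(t)})$ of area-$k$, and call its limiting voltage $\mathbf f_k(\boldsymbol\theta_k)$.

*Step 2: splice the records.* Given $\boldsymbol\theta\in\Theta^N$, stack the $K$ records into $(\bar{\mathbf v}^{(t)},\bar{\mathbf q}^{(t)})$, and put

$$\mathbf w^{(t)}:=\mathbf B\bar{\mathbf v}^{(t)}-\bar{\mathbf q}^{(t)} .$$

This load sequence converges. Run the controller on it with prices $\boldsymbol\theta$. If every area has seen its recorded voltages before time $t$, then the injection at time $t$ is $\bar{\mathbf q}^{(t)}$, and (1) returns $\bar{\mathbf v}^{(t)}$. By induction the run reproduces all the records. Its limiting voltage is therefore $\mathbf v=\mathbf f(\boldsymbol\theta):=[\mathbf f_k(\boldsymbol\theta_k)]_k$.

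The injection $\mathbf q^\infty+\mathbf B(\mathbf v'-\mathbf v)$ produces the voltage $\mathbf v':=-\mathbf B\boldsymbol\theta/\rho$. By Step 1, this injection is feasible once $R$ exceeds a constant depending only on $\mathbf B$ and $\Theta$. Fix such an $R$. Then (3) gives

$$\tfrac12\|\mathbf v\|^2\le\tfrac\rho2\|\mathbf v'\|^2+\boldsymbol\theta^T\mathbf B(\mathbf v'-\mathbf v),$$

which rearranges to

$$\|\mathbf f(\boldsymbol\theta)+\mathbf B\boldsymbol\theta\|^2\le(1-1/\rho)\|\mathbf B\boldsymbol\theta\|^2,\qquad\forall\boldsymbol\theta\in\Theta^N. \tag{6}$$

*Step 3: draw the prices at random.* Let $\mathbf U$ attain (5) for $\mathbf A=\mathbf X$. Let $\mathbf g$ be a standard Gaussian vector, and put $\boldsymbol\theta=\mathbf{XUg}$, so that $\mathbf B\boldsymbol\theta=\mathbf{Ug}$. The vector $\boldsymbol\theta_k$ depends only on the projection of $\mathbf g$ onto $\mathcal S_k$, and the orthogonal part of $\mathbf g$ is independent of that projection. For $j\in\mathcal K_k$, any estimate of $(\mathbf{Ug})_j$ from $\boldsymbol\theta_k$ thus has mean squared error at least $\operatorname{dist}(\mathbf u_j,\mathcal S_k)^2$.

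Take $\Theta=\{i/n: i\in\mathbb Z,\ |i|\le n^2\}$, and round $\boldsymbol\theta$ coordinatewise to the nearest $\hat{\boldsymbol\theta}\in\Theta^N$. Then $-\mathbf f_k(\hat{\boldsymbol\theta}_k)$ is a measurable estimate based on $\boldsymbol\theta_k$. By (5) and (6),

$$\delta\|\mathbf U\|_F\le\|\mathbf f(\hat{\boldsymbol\theta})+\mathbf B\boldsymbol\theta\|_{L^2}\le\sqrt{1-1/\rho}\,\|\mathbf B\hat{\boldsymbol\theta}\|_{L^2}+\|\mathbf B(\boldsymbol\theta-\hat{\boldsymbol\theta})\|_{L^2}.$$

As $n\to\infty$, we have $\hat{\boldsymbol\theta}\to\boldsymbol\theta$ in $L^2$. The right side then tends to $\sqrt{1-1/\rho}\,\|\mathbf U\|_F$, which proves the claim. ∎

**Remark 3.** Problem (4) is a semidefinite program, and it does not involve $\gamma$. Adding a link that merges two areas enlarges $\mathcal D$, so it never increases $\rho^*$. The resulting decrease is the worst-case value of that link.

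We will need one more form of the result. Take $\mathbf U$ attaining (5) for $\mathbf A=\mathbf B$. For $j\in\mathcal K_k$, split $\mathbf u_j=\mathbf y_j+\mathbf z_j$ with $\mathbf z_j\in\mathcal S_k$ and $\mathbf y_j\perp\mathcal S_k$. The matrices with these rows satisfy

$$(\mathbf{BU})_k\mathbf Y_k^T=\mathbf 0,\qquad\|\mathbf Y\|_F=\delta\|\mathbf U\|_F,\qquad\rho^*=1+\frac{\|\mathbf Y\|_F^2}{\|\mathbf Z\|_F^2}. \tag{7}$$

## IV. AN OPTIMAL SEMI-LOCAL CONTROLLER

This section constructs a controller that attains the limit.

### A. Algorithm design

Compute offline a matrix $\mathbf L=\operatorname{diag}\{\mathbf L_k\}\in\mathcal D$ with $\|\mathbf I-\mathbf{LX}\|=\delta$. It is invertible because $\delta<1$. From any feasible starting point, area-$k$ measures its voltages and performs

$$\boldsymbol\theta_k^{(t)}=-\mathbf L_k^{-1}\mathbf v_k^{(t)}, \tag{8a}$$

$$q_j^{(t+1)}=\arg\min_{q\in\mathcal Q_j}\ C_j(q)-\gamma\theta_j^{(t)}q+\frac1{2\epsilon}\big(q-q_j^{(t)}\big)^2,\quad j\in\mathcal K_k. \tag{8b}$$

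Step (8a) uses communication only within the area, and step (8b) is local to each bus.

**Remark 4.** If $\mathbf L_k$ is replaced by the diagonal block $\mathbf B_{k,k}$, the fixed points of (8) are the GNE of [1]. The optimal design needs to differ from this only at the borders of the areas. Indeed, if bus-$j$ has no neighbor in another area, we may replace row $j$ of $\mathbf L$ by row $j$ of $\mathbf B$. This sets a row of $\mathbf I-\mathbf{LX}$ to zero, and so cannot increase its norm.

### B. Convergence and efficiency analysis

**Theorem 2.** *Under Assumption 1, if $0<\epsilon<1/(\gamma\|\mathbf L^{-1}\|^2)$, then the controller (8) is $\rho$-efficient with $\rho=1/(1-\delta^2)$. For each constant load it has a unique fixed point, to which it converges linearly.*

**Proof.** Expanding $\|(\mathbf B-\mathbf L)\boldsymbol\theta\|^2\le\delta^2\|\mathbf B\boldsymbol\theta\|^2$ gives

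$$\|\mathbf L\boldsymbol\theta\|^2+\frac1\rho\|\mathbf B\boldsymbol\theta\|^2\le2\boldsymbol\theta^T\mathbf{BL}\boldsymbol\theta,\qquad\forall\boldsymbol\theta. \tag{9}$$

Put $\mathbf G=\gamma\mathbf L^{-1}\mathbf X$. For any $\mathbf d$, applying (9) to $\boldsymbol\theta=\mathbf L^{-1}\mathbf{Xd}$ gives $\mathbf d^T\mathbf{Gd}\ge\frac\gamma2\|\mathbf{Xd}\|^2$. Therefore

$$\|\mathbf d-\epsilon\mathbf{Gd}\|^2\le\|\mathbf d\|^2-\epsilon\gamma\big(1-\epsilon\gamma\|\mathbf L^{-1}\|^2\big)\|\mathbf{Xd}\|^2,$$

so $\kappa:=\|\mathbf I-\epsilon\mathbf G\|<1$. The update (8) applies a proximal map, which is nonexpansive, to $\mathbf q^{(t)}-\epsilon\mathbf G(\mathbf q^{(t)}+\mathbf w^{(t)})$. For the constant load $\mathbf w$ it is thus a contraction, with a unique fixed point $\mathbf q^\infty$. For varying loads,

$$\|\mathbf q^{(t+1)}-\mathbf q^\infty\|\le\kappa\|\mathbf q^{(t)}-\mathbf q^\infty\|+\epsilon\|\mathbf G\|\,\|\mathbf w^{(t)}-\mathbf w\|,$$

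so $\mathbf q^{(t)}\to\mathbf q^\infty$ whenever $\mathbf w^{(t)}\to\mathbf w$.

At the fixed point, $\mathbf v=-\mathbf L\boldsymbol\theta$ and $\mathbf q^\infty$ minimizes $C(\mathbf q)-\gamma\boldsymbol\theta^T\mathbf q$ over $\mathcal Q$. For any $\mathbf q'\in\mathcal Q$ with voltage $\mathbf v'$, it follows that

$$\begin{aligned}\frac{C(\mathbf q^\infty)-C(\mathbf q')}\gamma&\le\boldsymbol\theta^T\mathbf B(\mathbf v-\mathbf v')\\&\le-\boldsymbol\theta^T\mathbf{BL}\boldsymbol\theta+\frac{\|\mathbf B\boldsymbol\theta\|^2}{2\rho}+\frac\rho2\|\mathbf v'\|^2\\&\le-\frac12\|\mathbf v\|^2+\frac\rho2\|\mathbf v'\|^2,\end{aligned}$$

where the last step is (9). This is (3). ∎

### C. The ordinary cost ratio

The same number governs the ordinary cost ratio when DERs have constraints that couple several periods. Let bus-$j$ choose a schedule in a nonempty compact convex set $\mathcal Q_j\subset\mathbb R^T$, at a continuous convex cost $C_j\ge0$. Then $\mathbf q,\mathbf v,\mathbf w$ are $N\times T$ matrices, and (2) uses the Frobenius norm. Each iteration of a controller applies a whole schedule. We say that a controller has *ratio* $\pi$ if Definition 2 holds for these data with $\pi\min J_\gamma$ on the right of (3).

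**Theorem 3.** *[Multi-period DERs] For every $T$, the controller (8) has ratio $\rho^*$. If $T\ge N\rho^*$, no semi-local controller that is Borel measurable in the voltages and the feasible sets (with the Hausdorff metric) has a smaller ratio.*

**Proof.** The proof of Theorem 2 applies with Frobenius norms, which gives the first claim. For the second, let a controller have ratio $\pi$. We may assume $\delta>0$.

Take $\mathbf U,\mathbf Y$ from (7) with $N$ columns, pad them with zeros to $T$ columns, and put $\mathbf V=\mathbf Y/\delta^2$. Since $\langle\mathbf V,\mathbf U\rangle=\|\mathbf U\|_F^2=\delta^2\|\mathbf V\|_F^2$, we have

$$\|\mathbf V-\mathbf U\|_F^2=\|\mathbf V\|_F^2/\rho^* .$$

Let $\mathbf O$ be a uniformly random $T\times T$ orthogonal matrix, and let $\mathcal V_k$ be the row space of $\mathbf V_k\mathbf O$. Give each bus of area-$k$ zero cost, and let its feasible set be the ball of radius $R$ in $\mathcal V_k^\perp$.

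Record area-$k$ in a run where all other buses have feasible set $\{\mathbf 0\}$. In that run, use the constant load for which $\mathbf{Xw}$ equals $\mathbf V_k\mathbf O$ on area-$k$ and zero elsewhere. Comparison with $\mathbf q=\mathbf 0$ bounds the limits independently of $R$ and $\mathbf O$. The limiting voltage of area-$k$ is $\mathbf V_k\mathbf O+\mathbf H_k$, where $\mathbf H_k$ is a Borel function of $\mathbf V_k\mathbf O$ with rows in $\mathcal V_k^\perp$. Splicing the records as in Theorem 1 gives a run with limiting voltage $\mathbf{VO}+\mathbf H$.

Let $\mathbf P$ project onto the span of the first $N$ rows of $\mathbf O$, which contains every $\mathcal V_k$. Change the limiting injection by $-\mathbf B(\mathbf{UO}+\mathbf H(\mathbf I-\mathbf P))$. By (7), the rows of this change in area-$k$ lie in $\mathcal V_k^\perp$, so the new injection is feasible for large $R$. Hence

$$\|\mathbf V\|_F^2+\|\mathbf H\|_F^2\le\pi\|(\mathbf V-\mathbf U)\mathbf O+\mathbf{HP}\|_F^2 .$$

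Given $\mathbf V_k\mathbf O$, the law of $\mathbf O$ is invariant under orthogonal maps of $\mathcal V_k^\perp$. The cross term on the right thus has mean zero. With $n_k=\dim\mathcal V_k$, the same invariance gives

$$\mathbb E\|\mathbf H_k\mathbf P\|_F^2=\frac{N-n_k}{T-n_k}\,\mathbb E\|\mathbf H_k\|_F^2\le\frac1{\rho^*}\mathbb E\|\mathbf H_k\|_F^2 .$$

Taking expectations yields $\|\mathbf V\|_F^2+\mathbb E\|\mathbf H\|_F^2\le(\pi/\rho^*)(\|\mathbf V\|_F^2+\mathbb E\|\mathbf H\|_F^2)$, so $\pi\ge\rho^*$. ∎

## V. THE VALUE OF LINKS ON RADIAL NETWORKS

This section relates $\rho^*$ to the reactances. Assume that the network is a tree and that each area is a connected subtree, as in [1]. Then $X_{ij}$ is the total reactance shared by the paths from bus-0 to buses $i$ and $j$.

We write a line as $e=(a,b)$, where $a$ is the end nearer bus-0. Let $\mathcal F\neq\emptyset$ be the set of *missing links*, meaning the lines that join two different areas. Let $\nu$ be the largest number of missing links meeting at a bus.

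Place an injection $p_e\ge0$ at the lower end $b$ of each $e\in\mathcal F$. Let $\mathbf p\in\mathbb R^N$ be the resulting vector, and put $\mathbf h=\mathbf{Xp}$, $h_0=0$ and $m_e=x_ep_e$. Across any line, $h_b-h_a$ equals the reactance times the total injection at or below $b$. In particular,

$$0\le m_e\le h_b-h_a\le h_b,\qquad e=(a,b)\in\mathcal F. \tag{10}$$

Define

$$\Lambda:=\sup_{\mathbf p\ne\mathbf 0}\ \frac{\|\mathbf h\|^2}{\sum_{e=(a,b)\in\mathcal F}m_eh_b}. \tag{11}$$

**Theorem 4.** *[Radial networks] On a radial network with connected areas,*

$$1+\Lambda/5\le\rho^*\le1+16\nu\Lambda .$$

**Proof.** *Lower bound.* Given $\mathbf p$, we construct a matrix $\mathbf U$ for (5) with $\mathbf A=\mathbf B$. For $e=(a,b)\in\mathcal F$, put $c_e=1-m_e/h_b$, with $c_e=1$ if $p_e=0$. Put $s_e=\sqrt{1-c_e^2}$.

Choose orthonormal vectors $\boldsymbol\zeta_0$ and $\boldsymbol\zeta_e$, $e\in\mathcal F$. We assign a unit vector $\boldsymbol\xi_k$ to each area, moving away from bus-0. Areas adjacent to bus-0 receive $\boldsymbol\zeta_0$. If $e$ leads from area-$k$ down to area-$l$, set

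$$\boldsymbol\xi_l=c_e\boldsymbol\xi_k+s_e\boldsymbol\zeta_e,\qquad\boldsymbol\zeta_e'=s_e\boldsymbol\xi_k-c_e\boldsymbol\zeta_e .$$

Start with $\mathbf u_j=h_j\boldsymbol\xi_k$ for $j\in\mathcal K_k$. For each $e=(a,b)$ with $p_e>0$, add $\alpha_e\boldsymbol\zeta_e$ to $\mathbf u_a$ and $\beta_e\boldsymbol\zeta_e'$ to $\mathbf u_b$, where

$$s_e\alpha_e=m_e+(1-c_e)h_a,\qquad s_e\beta_e=m_e .$$

The vectors added at one bus are orthogonal to each other and to the $\boldsymbol\xi$ of its area. So $\langle\mathbf u_j,\boldsymbol\xi_k\rangle=h_j$ for $j\in\mathcal K_k$. Across a missing link from area-$k$ to area-$l$,

$$\langle\mathbf u_b,\boldsymbol\xi_k\rangle=h_b,\qquad\langle\mathbf u_a,\boldsymbol\xi_l\rangle=h_a+m_e .$$

Consequently $\langle(\mathbf{BU})_i,\boldsymbol\xi_k\rangle=(\mathbf{Bh}-\mathbf p)_i=0$ for every $i\in\mathcal K_k$. Thus $\boldsymbol\xi_k\perp\mathcal S_k$, and $\operatorname{dist}(\mathbf u_j,\mathcal S_k)\ge h_j$.

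Since $s_e\alpha_e\le2m_e$ and $s_e^2\ge1-c_e=m_e/h_b$, we have $\alpha_e^2+\beta_e^2\le5m_eh_b$. Hence (5) gives

$$\delta^2\ge\frac{\|\mathbf h\|^2}{\|\mathbf h\|^2+5\sum_em_eh_b},$$

and so $\rho^*\ge1+\Lambda/5$.

*Upper bound, Step 1: a scalar inequality.* Take $\mathbf Y,\mathbf Z$ from (7). In the manner of Kato's inequality [21], we pass to the lengths $\eta_j=\|\mathbf y_j\|$ and $\tau_j=\|\mathbf z_j\|$, with $\eta_0=\tau_0=0$.

We now choose $c_e,s_e$ afresh. On lines outside $\mathcal F$, put $(c_e,s_e)=(1,0)$. For $e=(a,b)\in\mathcal F$, let $c_e,s_e\ge0$ be the absolute cosine and the sine of the angle between $\mathbf y_a$ and $\mathbf y_b$. If either vector vanishes, take $(c_e,s_e)=(0,1)$. For every line $e$ with ends $i\neq0$ and $j$,

$$\langle\mathbf u_j,\mathbf y_i\rangle\le\eta_i(c_e\eta_j+s_e\tau_j),$$

where $\mathbf u_0=\mathbf 0$. Within an area this holds because $\mathbf z_j\perp\mathbf y_i$, and across a missing link because $\mathbf z_j\perp\mathbf y_j$. The relation $\langle(\mathbf{BU})_i,\mathbf y_i\rangle=0$ then gives

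$$\sum_{e=\{i,j\}}\frac{\eta_i-c_e\eta_j-s_e\tau_j}{x_e}\le0,\qquad i=1,\dots,N, \tag{12}$$

where the sum runs over the lines at bus-$i$. If $\eta_i=0$, this inequality is trivial.

*Step 2: a comparison function.* For each $e=(a,b)\in\mathcal F$, choose $\sigma_e>\tau_a+\tau_b$. Let $\mathbf p$ minimize

$$\frac12\mathbf p^T\mathbf{Xp}-\sum_{e\in\mathcal F}\frac{2\sigma_e^2}{x_e}\log p_e$$

over positive $p_e$. A minimizer exists because $\mathbf X$ is positive definite, and stationarity gives $m_eh_b=2\sigma_e^2$.

Define $\bar{\boldsymbol\eta}$ along the tree, starting from $\bar\eta_0=0$. On lines outside $\mathcal F$, let $\bar\eta_b-\bar\eta_a=h_b-h_a$. On missing links, let

$$\bar\eta_b-\bar\eta_a=h_b-h_a-m_e+d_e,\qquad d_e:=\max\{m_e/2,\ s_e\tau_a-(1-c_e)\bar\eta_a\}.$$

By (10), each increment of $\bar{\boldsymbol\eta}$ is at least half that of $\mathbf h$, so $\bar{\boldsymbol\eta}\ge\mathbf h/2$. Since $1-c_e\ge s_e^2/2$, for all $\tau\ge0$ and all $j$ with $h_j>0$ we have

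$$s_e\tau-(1-c_e)\bar\eta_j\le s_e\tau-s_e^2h_j/4\le\tau^2/h_j. \tag{13}$$

We claim that $d_e\le h_b-h_a$. By (10), only the second entry of the maximum needs checking. If $h_a\ge h_b/2$, then (13) bounds it by $2\sigma_e^2/h_b=m_e$. Otherwise it is at most $\sigma_e=\sqrt{m_eh_b/2}\le h_b-h_a$. This proves the claim, and hence $\bar{\boldsymbol\eta}\le2\mathbf h$.

*Step 3: comparison.* By (13), $s_e(\tau_a+\tau_b)-(1-c_e)\bar\eta_b\le m_e/2$. For either value of $d_e$, it follows that $d_e+s_e\tau_b-(1-c_e)\bar\eta_b\le m_e$. Together with the definition of $d_e$, this gives, on each missing link,

$$\bar\eta_a-c_e\bar\eta_b-s_e\tau_b\ge h_a-h_b,\qquad\bar\eta_b-c_e\bar\eta_a-s_e\tau_a\ge h_b-h_a-m_e .$$

With $\bar{\boldsymbol\eta}$ in place of $\boldsymbol\eta$, the left side of (12) is therefore at least $(\mathbf{Bh}-\mathbf p)_i=0$.

Let $\mathbf B'$ be obtained from $\mathbf B$ by multiplying the off-diagonal entries of each line $e$ by $c_e$. We have shown that $\mathbf B'(\bar{\boldsymbol\eta}-\boldsymbol\eta)\ge\mathbf 0$. The matrix $\mathbf B'$ has nonpositive off-diagonal entries, and it is positive definite because $\mathbf d^T\mathbf B'\mathbf d\ge|\mathbf d|^T\mathbf B|\mathbf d|$. Such a matrix has an entrywise nonnegative inverse. Hence $\boldsymbol\eta\le\bar{\boldsymbol\eta}\le2\mathbf h$, and

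$$\|\mathbf Y\|_F^2\le4\|\mathbf h\|^2\le4\Lambda\sum_em_eh_b=8\Lambda\sum_e\sigma_e^2 .$$

Let $\sigma_e\downarrow\tau_a+\tau_b$. Since $\sum_e(\tau_a+\tau_b)^2\le2\nu\|\mathbf Z\|_F^2$, the upper bound follows from (7). ∎

To read (11) link by link, give each line $e=(a,b)\in\mathcal F$ the score

$$\Lambda_e:=\frac{\sum_jX_{jb}^2}{x_eX_{bb}} .$$

The product $x_e\Lambda_e$ is one of the time constants used for RC trees in [22], with unit capacitances.

**Corollary 1.** *In the setting of Theorem 4, $\max_e\Lambda_e\le\Lambda\le\sum_e\Lambda_e$. If all missing links lie on one path from bus-0, then*

$$1+\tfrac15\max_{e\in\mathcal F}\Lambda_e\le\rho^*\le1+128\max_{e\in\mathcal F}\Lambda_e .$$

**Proof.** An injection at a single link gives $\Lambda\ge\Lambda_e$. By the triangle inequality and $p_eX_{bb}\le h_b$,

$$\|\mathbf h\|\le\sum_ep_e\sqrt{\Lambda_ex_eX_{bb}}\le\sum_e\sqrt{\Lambda_e}\sqrt{m_eh_b}.$$

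The Cauchy–Schwarz inequality now gives $\Lambda\le\sum_e\Lambda_e$.

Suppose the missing links lie on one path, so that $\nu\le2$. Put $\ell_e=X_{bb}$ for $e=(a,b)$. For each bus-$j$ there is an $\ell\ge0$ such that $X_{jb}=\min(\ell,\ell_e)$ for all $e\in\mathcal F$. Thus $h_j=P+Q$, where

$$P=\sum_{\ell_e\le\ell}p_e\ell_e,\qquad Q=\ell\sum_{\ell_e>\ell}p_e .$$

Also, $h_b$ is at least $\sum_{\ell_f\le\ell_e}p_f\ell_f$ and at least $\ell_e\sum_{\ell_f\ge\ell_e}p_f$. Using the first bound when $\ell_e\le\ell$ and the second otherwise,

$$\sum_ep_eh_b\frac{X_{jb}^2}{\ell_e}\ge\frac{P^2+Q^2}2\ge\frac{h_j^2}4 .$$

Summing over $j$ gives $\|\mathbf h\|^2\le4\sum_e\Lambda_em_eh_b$. So $\Lambda\le4\max_e\Lambda_e$, and Theorem 4 applies. ∎

On a line feeder, installing a given number of links on the lines of highest score therefore minimizes $\rho^*$ up to a constant factor. If the reactances are equal, the line $(b-1,b)$ has score $\sum_j\min(j,b)^2/b\in[Nb/3,Nb]$. Hence $\rho^*=\Theta(Nr)$ when the deepest missing link is $(r-1,r)$.

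## VI. EFFICIENCY OF THE SELFISH EQUILIBRIUM

We now compare the limit with the game of [1]. There, area-$k$ minimizes $\frac\gamma2\|\mathbf v_k\|^2+\sum_{j\in\mathcal K_k}C_j(q_j)$ subject to its limits and its rows of (1), taking the voltages of the other areas as fixed. A GNE is a solution of (1) at which every area is optimal.

**Theorem 5.** *[Links can do exponential harm] For each $K\ge2$, there is a radial network with $N=54K$, unit reactances, maximum degree three and $K$ connected areas, with the following properties.*

*i) For some load and limits, with zero VAR costs, every GNE has $J_\gamma$ at least $4^K/29$ times that of the GNE without any links. It thus exceeds the optimum by at least this factor.*

*ii) For all loads, limits and nonnegative costs, the GNE without links is within a factor $6N^2$ of the optimum.*

*iii) The partition into $K$ areas has $\rho^*\le1+16N^2$.*

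**Proof.** Take a trunk of $4K$ buses leaving bus-0. Each area consists of four consecutive trunk buses and a path of 50 buses attached to the first of them.

We begin with ii). When every bus is its own area, the equilibrium conditions are the optimality conditions of the strictly convex function

$$\Psi(\mathbf q)=\frac\gamma2\mathbf v^T\mathbf{Bv}+\sum_jB_{jj}C_j(q_j),$$

as in [5], [6]. So this GNE is unique. For nonnegative costs, $\lambda_{\min}(\mathbf B)J_\gamma\le\Psi\le\lambda_{\max}(\mathbf B)J_\gamma$. Claim ii) follows from $\|\mathbf B\|\le6$ and $\|\mathbf X\|\le\operatorname{tr}\mathbf X\le N^2$.

For iii), the denominator of (11) equals $\mathbf p^T\mathbf{Xp}$, so $\Lambda\le\|\mathbf X\|\le N^2$. Also $\nu=1$, and Theorem 4 applies.

For i), give the fourth trunk bus of each area the limits $[-1,1]$, and give all other buses $\mathcal Q_j=\{0\}$. Let $\mathbf w$ equal $2^{-K}$ at the first trunk bus and zero elsewhere. This is equivalent to a deviation $V_0=2^{-K}$ at bus-0.

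Let $V_k$ be the voltage at the DER of area-$k$. By (1), the $i$-th trunk bus of that area has voltage $((4-i)V_{k-1}+iV_k)/4$, and the attached path has the voltage of the first trunk bus. The injection of the DER is $(2V_k-V_{k-1}-V_{k+1})/4$, with the convention $V_{K+1}=V_K$.

With outside voltages fixed, this injection moves the four trunk voltages in the proportions $1:2:3:4$, and moves the attached path with the first of them. An unsaturated DER is therefore optimal exactly when

$$\sum_{i=1}^4i\big((4-i)V_{k-1}+iV_k\big)+50(3V_{k-1}+V_k)=160V_{k-1}+80V_k=0 .$$

The profile $V_k=(-2)^kV_0$ solves these equations and respects the limits, so a GNE exists. In any GNE without saturation, $|V_K|=1$. In any GNE with a saturated DER, the formula for the injection forces $|V_k|\ge1$ for some $k\ge1$. So every GNE has $J_\gamma\ge\gamma/2$.

Without links, the GNE is $V_1=\dots=V_K=0$, where the first DER injects $-V_0/4$ and the others inject nothing. Its cost is

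$$\frac\gamma2\cdot\frac{51\cdot9+4+1}{16}V_0^2=\frac\gamma2\cdot29\cdot4^{-K},$$

which proves i). ∎

## VII. CONCLUSIONS AND FUTURE WORK

For the linearized model, we have determined the best worst-case efficiency, in the sense of (3), of deterministic semi-local controllers that settle whenever the loads do. One semidefinite program gives both the limit and a controller that attains it. On line feeders, the limit is set up to a constant by the worst missing link. The selfish equilibrium can be exponentially worse than this limit, so its inefficiency does not measure the value of communication.

Several questions remain. For a single period with nonnegative costs, we have shown only that $\rho^*$ is an upper bound on the best ordinary cost ratio, which may be smaller. Our lower bound does not cover controllers that probe the network forever or that measure the flows on lines between areas. Extending the results to AC power flow is also open.
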